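# SGEM with an ℓ₁ penalty: vanishing energy, linear convergence and support identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether SGEM, the gradient method with energy and momentum of Liu and Tian [arXiv:2208.02208], can converge *because* its energy vanishes. Existing guarantees need the energy to stay positive or to decay slowly. We run SGEM with plain subgradients on a smooth convex loss plus an $\ell_1$ penalty, and assume that the minimizer is nondegenerate. We prove linear convergence from every initial point, for every momentum factor and every base learning rate below $2/L$, provided that the shift $c$ in the energy is large enough. The energy stays positive exactly on the support of the minimizer. Off the support it decays geometrically, at a rate governed by the dual slack. For small learning rates we give an explicit sufficient value of $c$, which momentum can make arbitrarily small. A local result holds for nonconvex losses.

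## 1. Introduction

In this paper, we study how SGEM [1] behaves on the nonsmooth problem

$$\min_{\theta\in\mathbb R^n} f(\theta):=\ell(\theta)+\lambda\|\theta\|_1,\tag{1.1}$$

where $\lambda>0$ and $\nabla\ell$ is $L$-Lipschitz. Throughout, $c$ is a constant with $\inf f+c>0$.

Problem (1.1) includes the Lasso [6] and sparse logistic regression. It is usually solved by proximal methods, which are built around the known form of the penalty. A general-purpose optimizer only receives $f(\theta_t)$ and a subgradient $g_t$, and it faces a conflict. Coordinates that vanish at the solution oscillate across zero, so linear convergence needs their steps to shrink geometrically. The remaining coordinates need steps that stay bounded below.

SGEM, like its predecessor AEGD [2], scales the step in each coordinate by an energy $r_{t,i}$:

$$r_{t+1,i}=\frac{r_{t,i}}{1+2\eta v_{t,i}^2},\qquad \theta_{t+1,i}=\theta_{t,i}-2\eta r_{t+1,i}v_{t,i},\tag{1.2}$$

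where $v_t$ is a rescaled momentum. The convergence and regret bounds in [1] contain negative powers of the energy, so they say nothing once a single $r_{t,i}$ decays geometrically. Yet geometric decay in the right coordinates is what (1.1) calls for. This raises two questions: (i) can the loss of energy be the mechanism by which SGEM converges? (ii) which coordinates lose their energy, and how fast?

The difficulty is that lost energy never returns. A coordinate may oscillate at zero for a long time, and only later need to move away.

Our main results are the following.

- For convex $\ell$ and a nondegenerate minimizer $\theta^*$, SGEM converges linearly from every initial point, for every momentum factor $\beta$ and every $\eta<2/L$, if $c$ is large enough. For nonconvex $\ell$ we prove local linear convergence for small $\eta$.
- The limit of $r_{t,i}$ is positive if and only if $\theta_i^*\ne0$. If $\theta^*_i=0$, the decay exponent lies, to leading order, between two explicit multiples of $\lambda^2-(\partial_i\ell(\theta^*))^2$. The two multiples agree when $\beta=0$.
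- For small $\eta$ it suffices that $f(\theta^*)+c$ be of order $(1-\beta)\lambda^2/\mu$, up to a logarithm, where $\mu$ is the quadratic growth constant. We give a problem on which AEGD fails for all small $\eta$, while SGEM with enough momentum converges linearly.
- The element-wise form of the energy is essential. AEGD with one global energy fails on a two-dimensional example.

**Related works.** The convergence results for AEGD and its variants in [1–5] either depend on a negative power of the energy or rest on a positive lower bound for it. This includes the recent rates of Feng and Liu [5] for smooth Kurdyka–Łojasiewicz functions. Our comparison of $r$ with $\sqrt{f+c}$ follows these works.

For (1.1), linear convergence and support identification are classical for proximal methods [7]. Scagliotti and Colli Franzone [8] obtain linear convergence with a constant step by selecting the minimal-norm subgradient and treating each sign change explicitly. Both approaches use the form of the penalty.

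With plain subgradients, geometrically decaying steps converge linearly under sharp growth [9, 10], while the rates in [11] under quadratic growth are sublinear. Davis and Jiang [12] designed a method that locally needs $O(\log^3(1/\epsilon))$ oracle calls, on a class of functions much wider than ours. Han and Lewis [13] prove local linear convergence of a multipoint method for certain maxima of smooth functions. On (1.1) we obtain a global $O(\log(1/\epsilon))$ bound for an existing optimizer with one oracle call per step and $O(n)$ memory. We know of no earlier published result of this kind for an adaptive gradient method.

The idea of shrinking the step when the iterates oscillate goes back to Kesten [14] and Rprop [15]. We borrow two heavy ball Lyapunov functions from [16] and [17].

The rest of the paper recalls SGEM in Section 2 and applies it to (1.1) in Section 3. Section 4 states the theorems, and Section 5 gives two examples. The longer proofs are in the appendices.

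**Notation.** The $i$-th entry of $\theta_t$ is $\theta_{t,i}$, and $\theta_S$ is the subvector indexed by $S$. The Euclidean norm is $\|\cdot\|$, and $\log^+=\max\{\log,0\}$. We put $\operatorname{sgn}x=1$ for $x\ge0$ and $\operatorname{sgn}x=-1$ for $x<0$. Finally,

$$F=\sqrt{f+c},\qquad \alpha=1-\beta,\qquad q=\frac{1-\beta}{1+\beta}.$$

## 2. Review of SGEM

AEGD writes $\nabla f=2F\nabla F$ and replaces the factor $F$ by an auxiliary variable $r$ with its own update. This gives (1.2) with $v_t=\nabla F(\theta_t)$. SGEM keeps (1.2) and takes

$$m_t=\beta m_{t-1}+\alpha g_t,\qquad v_t=\frac{m_t}{2\Phi_t},\tag{2.1}$$

where $\Phi_t=(1-\beta^t)F(\theta_t)$. We allow $\beta=0$, which is element-wise AEGD. The global version of AEGD has a single energy, updated by $r_{t+1}=r_t/(1+2\eta\|v_t\|^2)$.

For any $v_t$, the energies in (1.2) are positive and nonincreasing, and

$$r_{t,i}-r_{t+1,i}=|v_{t,i}|\,|\theta_{t+1,i}-\theta_{t,i}|.\tag{2.2}$$

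Thus a coordinate with little energy cannot travel far along a steep slope.

## 3. SGEM with an ℓ₁ penalty

We supply SGEM with a subgradient of (1.1) and change nothing else.

> **Algorithm 1.** SGEM for (1.1).
>
> Input: $\eta>0$, $\beta\in[0,1)$, $c$ and $\theta_1$. Set $m_0=0$ and $r_{1,i}=F(\theta_1)$ for all $i$.
>
> For $t=1,2,\dots$:
> 1. Set $g_t=\nabla\ell(\theta_t)+\lambda\operatorname{sgn}\theta_t$.
> 2. Compute $m_t$ and $v_t$ from (2.1).
> 3. Compute $r_{t+1}$ and $\theta_{t+1}$ from (1.2).

Our analysis measures each coordinate in units of its own energy. By (1.2),

$$\frac{\theta_{t+1,i}}{r_{t+1,i}}=(1+2\eta v_{t,i}^2)\frac{\theta_{t,i}}{r_{t,i}}-2\eta v_{t,i}.\tag{3.1}$$

At a kink this ratio turns out to stay bounded, so the coordinate tends to zero as fast as its energy does.

**Remark 1.** (i) The algorithm does no thresholding and does not test for sign changes.
(ii) The convention $\operatorname{sgn}0=0$ gives the same iterates as long as no coordinate is exactly zero.

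## 4. Theoretical results

We first treat one coordinate at a kink. We then bound the energy of the coordinates that still have to move, and finally state the convergence theorem.

### 4.1. Energy decay at a kink

Let $0<\delta\le\lambda$ and $G=3\lambda$. Fix an integer $N\ge1$ with $\beta^N(G+\delta)\le\delta$.

**Theorem 1** (Capture at a kink). *Consider the scalar recursion (1.2), (2.1) from time $t_0$ on, with $g_t=b_t+\lambda\operatorname{sgn}\theta_t$, $r_{t_0}>0$ and $|m_{t_0-1}|\le G$. Let $a>0$, and let $b_t,\Phi_t$ be any numbers such that*

$$|b_t|\le\lambda-\delta,\qquad \tfrac12\sqrt a\le\Phi_t\le2\sqrt a\qquad(t_0\le t<t_1\le\infty).$$

*Put $V=G/\sqrt a$ and $Y=|\theta_{t_0}|/r_{t_0}+4\eta VN$, and assume $VY\le1/2$.*

*(i) With $\nu=\eta q^2\delta^2/(8a)$, for $t_0\le t\le t_1$,*

$$|\theta_t|\le Yr_t,\qquad r_t\le r_{t_0}(1+\nu)^{-\lfloor(t-t_0)/2\rfloor}.\tag{4.1}$$

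*(ii) If $t_1=\infty$, $b_t\to b$ and $\Phi_t\to\sqrt a$, then every limit point $\Lambda$ of $\frac{2a}{\eta t}\log\frac1{r_t}$ satisfies*

$$q^2(\lambda^2-b^2)-C\frac\eta a\le\Lambda\le q(\lambda^2-b^2)+C\frac\eta a,\tag{4.2}$$

*where $C$ depends only on $\lambda,\beta,N$.*

**Remark 2.** The theorem is pathwise. It therefore also applies to sampled or online gradients whenever they obey the stated bounds.

*Proof.* We prove (i) here and (ii) in Appendix A. Note that $|m_t|\le G$ and $|v_t|\le V$. Put $y_t=|\theta_t|/r_t$. As long as $Vy_t\le1/2$, (3.1) gives three facts.

- Every step satisfies $y_{t+1}\le y_t+4\eta V$.
- If the sign changes, then $y_{t+1}\le2\eta V$.
- If the sign does not change and $v_t\operatorname{sgn}\theta_t\ge0$, then

$$y_{t+1}=y_t-2\eta|v_t|(1-|v_t|y_t)\le y_t-\eta|v_t|.\tag{4.3}$$

If the last $k\ge N$ iterates up to $\theta_t$ have the same sign, then

$$m_t\operatorname{sgn}\theta_t\ge(1-\beta^k)\delta-\beta^kG\ge0.$$

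So within a run of constant sign, only the first $N-1$ steps can increase $y_t$. Each run starts at height at most $\max\{y_{t_0},2\eta V\}$. By induction, $y_t\le Y$.

Next, $\alpha\delta\le\alpha|g_{t+1}|\le|m_{t+1}|+\beta|m_t|$, and hence

$$\max\{|m_t|,|m_{t+1}|\}\ge q\delta.\tag{4.4}$$

Since $2\eta v_t^2\ge\eta m_t^2/(8a)$, two consecutive steps divide the energy by at least $1+\nu$. ∎

### 4.2. Lower bound of the energy

Let $\theta^*$ be a local minimizer of $f$. Write $S=\{i:\theta_i^*\ne0\}$, let $Z$ be the complement of $S$, and from now on put

$$a=f(\theta^*)+c.$$

**Assumption 1.**

1. (**Smoothness**) $\nabla\ell$ is $L$-Lipschitz, and $\ell$ is either convex or $C^2$ near $\theta^*$.
2. (**Strict complementarity**) There is $\delta\in(0,\lambda/2]$ with $|\partial_j\ell(\theta^*)|\le\lambda-2\delta$ for all $j\in Z$.
3. (**Quadratic growth**) There is $\mu>0$ with $f(\theta)-f(\theta^*)\ge\frac\mu2\|\theta-\theta^*\|^2$ near $\theta^*$.

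For the Lasso, $\ell=\frac12\|A\theta-y\|^2$, condition 2 gives

$$f(\theta)-f(\theta^*)\ge\tfrac12\|A(\theta-\theta^*)\|^2+2\delta\|\theta_Z\|_1.$$

Condition 3 then holds if the columns of $A$ indexed by $S$ are independent. Underdetermined problems are thus included.

When $\ell$ is convex, Assumption 1 makes $\theta^*$ the unique minimizer and all sublevel sets bounded. Convexity also extends condition 3 to any bounded set, with a smaller constant. In that case we take $\mu$ to be valid also on $\{f\le f(\theta_1)\}$. A strong convexity constant of $\ell$, if there is one, works for every $\theta_1$.

To describe small learning rates, place $(\theta_t,r_t)$ at time $s=(t-1)\eta$ and interpolate linearly.

**Theorem 2** (Small-step limit and lower bound of $r$). *Fix $\theta_1,\beta,c$.*

*(i) Every sequence $\eta\to0$ has a subsequence along which the interpolants converge locally uniformly to a locally Lipschitz pair $(\theta(s),r(s))$ with $r>0$. For almost every $s$,*

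$$\dot\theta_i=-\frac{r_i}{F}\,g_i^\circ,\qquad \dot r_i=-\frac{r_i}{2F^2}\big((g_i^\circ)^2+\chi_i\big).\tag{4.5}$$

*Where $\theta_i\neq0$, we have $g_i^\circ=\partial_i\ell+\lambda\operatorname{sgn}\theta_i$ and $\chi_i=0$. Where $\theta_i=0$, we have $g_i^\circ=0$, $|\partial_i\ell|\le\lambda$ and*

$$q^2\big(\lambda^2-(\partial_i\ell)^2\big)\le\chi_i\le q\big(\lambda^2-(\partial_i\ell)^2\big).\tag{4.6}$$

*(ii) Suppose that Assumption 1 holds, $\ell$ is convex, and*

$$a\ge64\,\frac{q\lambda^2}{\mu}\Big(1+\log^+\frac{qL}{\mu}\Big).\tag{4.7}$$

*Then every such limit satisfies*

$$r_i(s)\ge\tfrac12F(\theta(s))\quad\text{whenever }\theta_i(s)\ne0.\tag{4.8}$$

*Moreover, $E(s)=f(\theta(s))-f(\theta^*)$ satisfies $E(s)\le E(0)e^{-\mu s/4}$. There is $s_0$, the same for all limits, such that $\theta_Z(s)=0$ for $s\ge s_0$.*

**Remark 3.** (i) The term $\chi_i$ is the cost of oscillating at zero. Momentum multiplies this cost by a factor between $q^2$ and $q$.
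(ii) Condition (4.7) does not involve the dimension, the margin $\delta$, or the smallest nonzero entry of $\theta^*$. For any admissible $c$, it holds once $\beta$ is close enough to $1$.

*Sketch of proof.* The gap $F-r_i$ can grow only through $\chi_i$. If a coordinate at zero will move later, its slack $\lambda-|\partial_i\ell|$ is at most $2\sqrt{2LE}$. Its total loss is therefore small if $E$ decays exponentially, and a small loss in turn keeps $E$ decaying. Appendix B gives the details.

### 4.3. Convergence analysis

**Theorem 3** (Linear convergence and support identification). *Let Assumption 1 hold and fix $\beta\in[0,1)$. Consider any of the following settings.*

- ***(A)** $\ell$ is convex, $\theta_1$ and $\eta\in(0,2/L)$ are fixed, and $c$ is sufficiently large.*
- ***(B)** $\ell$ is convex, $\theta_1$ and $c$ are fixed and satisfy (4.7), and $\eta$ is sufficiently small.*
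- ***(C)** $\ell$ may be nonconvex, $c$ is fixed, and $\eta$ and $\|\theta_1-\theta^*\|$ are sufficiently small.*

*Then there are $C,\omega>0$, depending only on the problem and the fixed quantities, such that Algorithm 1 satisfies*

$$\|\theta_t-\theta^*\|\le Ce^{-\omega\eta t/a}\qquad(t\ge1).\tag{4.9}$$

*For $i\in S$ we have $\lim_t r_{t,i}\ge\sqrt a/C$. For $j\in Z$ the energy $r_{t,j}$ tends to zero geometrically and obeys (4.2) with $b=\partial_j\ell(\theta^*)$.*

**Remark 4.** (i) For $\beta=0$ and $j\in Z$, the decay exponent of $r_{t,j}$ is

$$\frac{\eta}{2a}\Big(\lambda^2-(\partial_j\ell(\theta^*))^2+O(\eta/a)\Big).$$

So the energy also records how far each zero coordinate is from entering the support.

(ii) By (4.1) and (4.4), the largest of $|\theta_{t,j}|,|\theta_{t+1,j}|,|\theta_{t+2,j}|$ is comparable to $r_{t,j}$ as $t\to\infty$. Hence the order $\eta/a$ in (4.9) is optimal when $Z\ne\emptyset$. A large $c$ protects the support but slows the final decay.

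*Sketch of proof.* Near $\theta^*$, Theorem 1 controls the coordinates in $Z$. The coordinates in $S$ then perform a heavy ball iteration with a geometrically small perturbation. It remains to reach this regime with energy left on $S$. In (B) this follows from Theorem 2.

In (A), the finite supply of energy gives $\sum_tg_t^\top(\theta_t-\theta^*)=O(a)$ over $\tau a$ steps, with a constant independent of $\tau$. This sum controls the loss of energy on $S$, while the energies on $Z$ decay exponentially in $\tau$. Appendix C gives the details.

## 5. Examples

### 5.1. One energy is not enough

Let $\theta=(x,y)$ and

$$f=\tfrac12(y-1)^2-y+|x|+|y|.$$

Assumption 1 holds at $\theta^*=(0,1)$, with $L=\lambda=1$ and $f(\theta^*)=0$. Start with $y_1>1$, and consider any iteration $\theta_{t+1}=\theta_t-\gamma_tg_t$ with scalar steps $\gamma_t\in[0,1)$. Then

$$|x_{t+1}-x_t|=\gamma_t,\qquad y_t-1=(y_1-1)\prod_{k<t}(1-\gamma_k).$$

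Linear convergence of $x_t$ forces $\sum\gamma_t<\infty$, and then $y_t\not\to1$. So no such iteration converges linearly, however its steps are chosen.

Global AEGD has this form, with $\gamma_t=\eta r_{t+1}/F(\theta_t)$, whenever $\eta F(\theta_1)<\sqrt c$. Its iterates are bounded, and $r_t-r_{t+1}\ge\gamma_t/(2F(\theta_t))$. Hence $\sum\gamma_t<\infty$, and it does not converge to $\theta^*$. For every $\eta<1$ and all large $c$, global AEGD therefore fails while Algorithm 1 converges linearly.

Element-wise scaling alone does not suffice either. AdaGrad [18] moves $x$ by $\eta/\sqrt t$ at step $t$. By (4.4), Adam [19] with a constant learning rate moves $x$ by at least a fixed amount in one of every two steps.

### 5.2. Too little energy, and the effect of momentum

Take $\lambda=200$, $c=1$, $\theta_1=(12,0)$ and

$$f=\tfrac12p^2+\tfrac12(y-1)^2+\lambda(|x|-x+|y|-y),\qquad p=x+y-10.$$

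Here $\theta^*=(9,1)$, $a=1$, $\mu=(3-\sqrt5)/2$ and $L=(3+\sqrt5)/2$. Condition (4.7) holds if $q\le10^{-7}$, and SGEM then converges linearly for all small $\eta$. We show that **for $\beta=0$ and all small $\eta$, the iterates do not converge to $\theta^*$.**

Consider any limit from Theorem 2(i). Along it $f$ is nonincreasing, so $F^2\le7/2$ and $x>0$. Also $y\ge0$, because $g_2^\circ<0$ where $y<0$.

While $p>1$, we have $g_2^\circ>0$ where $y>0$, so $y$ stays at zero. Then (4.5) gives $r_1=F$ and $p=2e^{-s}$ on $[0,\log2]$. On this interval,

$$\chi_2=(p-1)(2\lambda-p+1)\ge\lambda(p-1),$$

and therefore

$$r_2(\log2)\le\sqrt{7/2}\;e^{-\lambda(1-\log2)/7}<5\cdot10^{-4}.$$

Afterwards $|g_2^\circ|\le2F$, so $|\dot y|\le10^{-3}$. Moreover $\dot r_1\ge\dot F$, so $r_1\ge F$, and $\dot p=-(r_1/F)p+\dot y$. At $s=2+\log2$ we get $|p|\le e^{-2}+10^{-3}$ and $0\le y\le2\cdot10^{-3}$.

By compactness, for every small $\eta$ there is a step $t_0$ with

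$$|p_{t_0}|\le\tfrac15,\qquad |y_{t_0}|\le3\cdot10^{-3},\qquad r_{t_0,2}\le10^{-3}.$$

As long as $|p_t|\le1/4$ and $y_{t_0}\le y_t\le1/4$, we have $g_{t,2}\le-1/2$ and $F(\theta_t)\le2$. By (2.2), $y_t$ then increases, by at most $8r_{t_0,2}\le0.008$ in total. Also

$$p_{t+1}=(1-\gamma_t)p_t+y_{t+1}-y_t,\qquad 0\le\gamma_t\le2\eta\le1.$$

By induction, $|p_t|\le0.208$ and $y_t\le0.011$ for all $t\ge t_0$. Thus $y_t\not\to1$.

Algorithm 1 is equivariant under $f\mapsto k_1f(\cdot/k_2)$, $c\mapsto k_1c$, $\eta\mapsto\eta k_2^2/k_1$. This scaling preserves $a\mu/\lambda^2$ and $L/\mu$, and reaches every pair $(\lambda,\mu)$. For $\beta=0$, the order $\lambda^2/\mu$ in (4.7) therefore cannot be lowered.

## 6. Conclusion

We have shown that vanishing energy can be the reason SGEM converges. On nondegenerate $\ell_1$-regularized problems, the element-wise energy supplies geometrically decaying steps off the support and steps bounded below on it. The result is linear convergence without a proximal map. Momentum lowers the energy spent by a coordinate that waits at zero, and this can decide whether the method converges at all.

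The analysis has limits. Theorem 3 uses exact gradients of $\ell$. The required size of $c$ in (A), and of $\eta$ in (B) and (C), is not made explicit. We do not claim that SGEM is faster than a proximal method that knows the penalty.

Two questions remain open. One is whether the logarithm in (4.7) is needed. The other is which value between $q^2$ and $q$ the oscillation selects in (4.2) when $\beta>0$.

## Appendix A. Proof of Theorem 1(ii)

Write $\langle\cdot\rangle$ for the average over $0\le t<K$.

**Lemma 1.** *Let $\epsilon>0$ and $K\ge1/\epsilon$. Let $(m_t,g_t,u_t)_{0\le t\le K}$ be real sequences with $m_{t+1}=\beta m_t+\alpha g_{t+1}$ and*

$$|g_t-b-\lambda\operatorname{sgn}u_t|\le\epsilon,\qquad|u_{t+1}-u_t+m_t|\le\epsilon,\qquad|u_0|,|u_K|\le\epsilon K.$$

*Then*

$$q^2(\lambda^2-b^2)-C\epsilon\le\langle m_t^2\rangle\le q(\lambda^2-b^2)+C\epsilon,$$

*where $C$ depends only on $\beta$ and on a common bound for $\lambda,|b|,|m_t|,|g_t|$.*

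*Proof.* We may assume $\epsilon\le1$. Shifting the index in an average of bounded terms changes it by $O(\epsilon)$.

Telescoping $u_t$ gives $\langle m_t\rangle=O(\epsilon)$, and so $\langle g_t\rangle=O(\epsilon)$. Since $(g_t-b)^2=\lambda^2+O(\epsilon)$,

$$\langle g_t^2\rangle=\lambda^2-b^2+O(\epsilon).$$

The lower bound follows by averaging

$$\alpha^2g_{t+1}^2=(m_{t+1}-\beta m_t)^2\le(1+\beta)(m_{t+1}^2+\beta m_t^2).\tag{A.1}$$

For the upper bound, let $\psi(u)=bu+\lambda|u|$. By convexity,

$$\psi(u_t)-\psi(u_{t+1})\ge(b+\lambda\operatorname{sgn}u_{t+1})(u_t-u_{t+1})=g_{t+1}m_t+O(\epsilon).$$

Hence $\langle g_{t+1}m_t\rangle\le C\epsilon$. Squaring the momentum recursion and averaging gives

$$(1-\beta^2)\langle m_t^2\rangle\le\alpha^2\langle g_t^2\rangle+C\epsilon.$$

Finally, $\alpha^2/(1-\beta^2)=q$. ∎

We now prove Theorem 1(ii). If $\theta_t$ never changed sign, (4.3) and (4.4) would make $y_t$ negative. So the sign changes, and from then on the proof of (i) gives $y_t\le4\eta VN$.

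Put $u_t=\sqrt a\,\theta_t/(\eta r_t)$. Eventually $|u_t|\le4GN$, and (3.1) gives

$$u_{t+1}=u_t-m_t+O(\eta/a)+o(1)\qquad(t\to\infty).$$

Lemma 1 thus applies to all sufficiently late and long blocks, with $\epsilon=C\eta/a$. Since

$$\frac{2a}\eta\log\frac{r_t}{r_{t+1}}=m_t^2+O(\eta/a)+o(1),$$

averaging yields (4.2). ∎

## Appendix B. Proof of Theorem 2

We use the following standard inequality [20, Theorem 2.1.5]. If $\ell$ is convex and $\nabla\ell$ is $L$-Lipschitz, then

$$\ell(x)-\ell(y)-\nabla\ell(y)^\top(x-y)\ge\frac1{2L}\|\nabla\ell(x)-\nabla\ell(y)\|^2.\tag{B.1}$$

**Part (i).** The vector $m_t/(1-\beta^t)$ is a convex combination of $g_1,\dots,g_t$. Also $\|g_k\|\le C(1+\|\theta_k\|)$, $r_{t,i}\le F(\theta_1)$ and $\inf F>0$. So $R_t=1+\max_{k\le t}\|\theta_k\|$ satisfies $R_{t+1}\le(1+C\eta)R_t$.

On bounded intervals of $s$, the quantities $\theta_t,g_t,m_t,v_t$ are therefore bounded, and $\theta_t$ and $\log r_{t,i}$ change by $O(\eta)$ per step. The Arzelà–Ascoli theorem gives a locally Lipschitz limit with $r>0$.

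Suppose $s>0$ and $\theta_i(s)\ne0$. Near $s$, both $g_{t,i}$ and its moving average $m_{t,i}$ converge uniformly to $g_i^\circ$, and $\Phi_t$ converges uniformly to $F$. This gives (4.5) with $\chi_i=0$.

At almost every $s$ with $\theta_i(s)=0$, we have $\dot\theta_i(s)=0$ and $\dot r_i(s)$ exists. Fix such an $s>0$. Consider the block of $K\sim\sigma/\eta$ steps covering $[s,s+\sigma]$, and set

$$b=\partial_i\ell(\theta(s)),\qquad u_t=\frac{F(\theta(s))}{\eta\,r_i(s)}\,\theta_{t,i}.$$

Given $\epsilon>0$, the hypotheses of Lemma 1 hold if first $\sigma$ and then $\eta$ is small. For the endpoint condition, use $\theta_i(s)=0$ and $\theta_i(s+\sigma)=o(\sigma)$. With the same choices,

$$\frac1\sigma\log\frac{r_i(s)}{r_i(s+\sigma)}=\frac{\langle m_{t,i}^2\rangle}{2F(\theta(s))^2}+O(\epsilon).$$

Letting $\epsilon\to0$ shows that $\chi_i:=-2F^2\dot r_i/r_i$ satisfies (4.6). Since $\chi_i\ge0$, the upper bound forces $|b|\le\lambda$. This proves (i).

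The chain rule now gives, almost everywhere,

$$\frac{d}{ds}f(\theta)=-\sum_i\frac{r_i}F(g_i^\circ)^2,\qquad\dot F=-\sum_i\frac{r_i}{2F^2}(g_i^\circ)^2.\tag{B.2}$$

**Part (ii).** Put $W=\sqrt{2LE}$, which is nonincreasing. Since $-\nabla\ell(\theta^*)$ is a subgradient of $\lambda\|\cdot\|_1$ at $\theta^*$, (B.1) gives

$$\|\nabla\ell(\theta(s))-\nabla\ell(\theta^*)\|\le W(s).$$

Let $\delta_i=\lambda-|\partial_i\ell(\theta^*)|\ge0$. Once $W<\delta_i$, we have $|\partial_i\ell|<\lambda$ at all later times, and $|\theta_i|$ is nonincreasing.

Suppose $\theta_i(s)\neq0$. Then $W\ge\delta_i$ at every earlier time at which $\theta_i=0$. At those times $\lambda-|\partial_i\ell|\le\delta_i+W\le2W$. By (4.6), almost everywhere on $[0,s]$,

$$\chi_i\le\bar\chi:=q\min\{\lambda^2,4\lambda W\}=q\lambda^2\min\{1,\sqrt{E/E_0}\},\qquad E_0=\frac{\lambda^2}{32L}.$$

By (4.5) and (B.2), $\frac d{ds}(F-r_i)\le r_i\chi_i/(2F^2)$. Where $F-r_i>0$, this is at most $\bar\chi/(2F)$. Since $F-r_i$ starts at zero,

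$$F(\theta(s))-r_i(s)\le I(s):=\int_0^s\frac{\bar\chi}{2F}\,ds'\qquad\text{whenever }\theta_i(s)\ne0.$$

Consider an interval $[0,s]$ on which $I\le\sqrt a/2$. On it (4.8) holds, because $F\ge\sqrt a$. Since $g^\circ\in\partial f(\theta)$ almost everywhere, convexity and quadratic growth give $E\le\|g^\circ\|\sqrt{2E/\mu}$. Thus

$$\dot E\le-\tfrac12\|g^\circ\|^2\le-\tfrac\mu4E.$$

Changing variables from time to $E$ and using $F^2=a+E$, we obtain

$$I(s)\le\frac{2q\lambda^2}{\mu\sqrt a}\int_0^\infty\min\Big\{1,\sqrt{\tfrac E{E_0}}\Big\}\min\Big\{1,\sqrt{\tfrac aE}\Big\}\frac{dE}E\le\frac{2q\lambda^2}{\mu\sqrt a}\Big(4+\log^+\frac a{E_0}\Big).$$

Let $X=a\mu/(q\lambda^2)$, so that $a/E_0=32X\,qL/\mu$. By (4.7), $X\ge64$ and

$$4\Big(4+\log^+\frac a{E_0}\Big)\le\big(16+4\log(32X)\big)+4\log^+\frac{qL}\mu\le\frac34X+\frac1{16}X<X.$$

Hence $I(s)<\sqrt a/2$. By continuity, $I$ never reaches $\sqrt a/2$. This proves (4.8) and the decay of $E$.

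Finally, $W\le\delta$ after a time that is the same for all limits. From then on, each nonzero $|\theta_j|$ with $j\in Z$ decreases at speed at least $\delta/2$, by (4.8). Since $|\theta_j|\le\sqrt{2E(0)/\mu}$, this gives $s_0$. ∎

## Appendix C. Proof of Theorem 3

Put $h_t=r_t/\sqrt a$ and $\rho_t=\sqrt a/\Phi_t$. The iteration becomes

$$\theta_{t+1,i}=\theta_{t,i}-\eta\rho_th_{t+1,i}m_{t,i},\qquad h_{t,i}=\Big(1+\frac{\eta\rho_t^2}{2a}m_{t,i}^2\Big)h_{t+1,i}.\tag{C.1}$$

**Lemma 2.** *Let Assumption 1 hold. Fix $\beta$, $a_0>0$, $0<\underline h\le\bar h$ and $\vartheta\in(0,1)$. There are $\varepsilon,\omega,C>0$ with the following property. Suppose that*

$$a\ge a_0,\qquad\eta\bar hL\le2\vartheta,\qquad\eta\le\varepsilon a,$$

*and that at some step $t_0$:*

*(a) $\beta^{t_0}\le\varepsilon$ and $\|\theta_{t_0}-\theta^*\|\le\varepsilon$;*

*(b) $|m_{t_0-1,i}|\le\varepsilon$ and $\underline h\le h_{t_0,i}\le\bar h$ for $i\in S$;*

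*(c) $|m_{t_0-1,j}|\le3\lambda$, $\ \eta h_{t_0,j}\le\varepsilon$ and $|\theta_{t_0,j}|\le\varepsilon ah_{t_0,j}$ for $j\in Z$.*

*Then for all $t\ge t_0$,*

$$\|\theta_t-\theta^*\|\le Ce^{-\omega\eta(t-t_0)/a},\qquad h_{t,i}\ge\underline h/2\quad(i\in S).$$

*Moreover, each coordinate in $Z$ satisfies the hypotheses of Theorem 1 with $t_1=\infty$.*

*Proof.* The constants below do not depend on $\varepsilon,\eta,a,t_0$, and $\varepsilon$ is taken small. Write $x=\theta_S$ and define the $L$-smooth function

$$\phi(x)=\ell(x,0)+\lambda(\operatorname{sgn}x^*)^\top x-f(\theta^*).$$

Near $x^*$ it equals $f(x,0)-f(\theta^*)$, so $\nabla\phi(x^*)=0$. It is also convex near $x^*$: in the $C^2$ case, quadratic growth makes its Hessian positive definite. Hence, near $x^*$,

$$\frac\mu2\|x-x^*\|^2\le\phi(x)\le\frac2\mu\|\nabla\phi(x)\|^2.\tag{C.2}$$

Let $t_1\le\infty$ be the first $t\ge t_0$ with $\|\theta_t-\theta^*\|>\sqrt\varepsilon$. For $t_0\le t<t_1$ we have $|\rho_t-1|\le C\sqrt\varepsilon$ and $|\partial_j\ell(\theta_t)|\le\lambda-\delta$ for $j\in Z$. The signs on $S$ are those of $\theta^*$, so

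$$g_{t,S}=\nabla\phi(x_t)+\xi_t,\qquad\|\xi_t\|\le L\|\theta_{t,Z}\|.$$

In particular $p_t:=m_{t,S}$ satisfies $\|p_t\|\le C\sqrt\varepsilon$. It follows that $\|x_t-x^*\|\le C\sqrt\varepsilon$, and that (C.2) holds at $x_t$, up to and including $t=t_1$.

*The coordinates in $Z$.* By (c),

$$VY=\frac{G|\theta_{t_0,j}|}{ah_{t_0,j}}+\frac{4NG^2\eta}a\le C\varepsilon\le\frac12,\qquad Yr_{t_0,j}=|\theta_{t_0,j}|+4GN\eta h_{t_0,j}\le C\varepsilon.$$

So Theorem 1 applies, with $\nu\le1$. For any $\omega\le q^2\delta^2/32$ it gives

$$\|\theta_{t,Z}\|\le C\varepsilon e^{-\nu(t-t_0)/4}\le C\varepsilon e^{-\omega\eta(t-t_0)/a}\qquad(t_0\le t\le t_1).\tag{C.3}$$

*The coordinates in $S$.* Let $H_t=\operatorname{diag}(h_{t,i})_{i\in S}$ and $P_t=p_t^\top H_{t+1}p_t$. Put $B=\beta/(2\alpha)$ and $\zeta=(1-\vartheta)/5$. We have $\nabla\phi(x_t)=(p_t-\beta p_{t-1})/\alpha-\xi_t$ and $H_{t+1}\preceq H_t$. Smoothness and Young's inequality therefore give

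$$\begin{aligned}\phi(x_{t+1})-\phi(x_t)&\le\eta\rho_t\big[-(1+B-\zeta)P_t+BP_{t-1}+C\|\xi_t\|^2\big]+\eta\vartheta\rho_t^2P_t\\&\le\eta\big[-(B+3\zeta)P_t+(B+\zeta)P_{t-1}+C\|\xi_t\|^2\big],\end{aligned}$$

where the second line uses that $\rho_t$ is close to $1$. As in [16], we add a kinetic term and set

$$Q_t=\phi(x_t)+\eta(B+2\zeta)P_{t-1}\ge0.$$

Then $Q_{t_0}\le C\varepsilon^2$, and for $t_0\le t<t_1$,

$$Q_{t+1}\le Q_t-\eta\zeta(P_t+P_{t-1})+C\eta\|\xi_t\|^2.\tag{C.4}$$

Summing (C.4) and using (C.3) gives $\eta\sum_{t_0\le t<t_1}P_t\le C\varepsilon^2(1+a)$. By (C.1),

$$h_{t_0,i}-h_{t,i}\le C\varepsilon^2(1+a)/a\le C\varepsilon^2\qquad(i\in S,\ t\le t_1).$$

Thus $h_{t,i}\ge\underline h/2$ for these $i$ and $t$.

With this bound, (C.2) and the formula for $\nabla\phi(x_t)$ give $Q_t\le C(P_t+P_{t-1}+\|\xi_t\|^2)$. So (C.4) implies

$$Q_{t+1}\le(1-\omega_1\eta)Q_t+C\eta\|\xi_t\|^2$$

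for a constant $\omega_1>0$, which we take small enough that $\omega_1\eta\le1/2$. Choose $\omega\le a_0\omega_1/4$ as well. Induction with (C.3) yields $Q_t\le C\varepsilon^2e^{-2\omega\eta(t-t_0)/a}$. By (C.2) and (C.3),

$$\|\theta_t-\theta^*\|\le C\varepsilon e^{-\omega\eta(t-t_0)/a}<\sqrt\varepsilon\qquad(t_0\le t\le t_1).$$

Hence $t_1=\infty$, and the lemma follows. ∎

In each setting we will find a step $t_0$ at which Lemma 2 applies, with $\eta t_0/a$ and the earlier iterates uniformly bounded. This gives (4.9) and the lower bound on $S$. Theorem 1 then gives the statements on $Z$.

### Setting (C)

Take $a_0=a$, $\underline h=1/2$, $\bar h=2$ and $\vartheta=1/2$. Fix $t_0$ with $\beta^{t_0}\le\varepsilon$. As $\theta_1\to\theta^*$ and $\eta\to0$, for each $t\le t_0$ we have $\theta_t\to\theta^*$, $h_{t,i}\to1$ and $m_{t,S}\to0$. Also $\limsup|m_{t,j}|\le2\lambda$ for $j\in Z$. So the hypotheses of Lemma 2 eventually hold.

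### Setting (B)

Take $a_0=a$, $\underline h=1/4$, $\bar h=F(\theta_1)/\sqrt a$ and $\vartheta=1/2$. By Theorem 2(ii), there is $\tau>0$ at which every limit satisfies the following:

- $\theta_Z(\tau)=0$, and the signs on $S$ are those of $\theta^*$;
- $\|\theta(\tau)-\theta^*\|<\varepsilon$ and $\|g_S^\circ(\tau)\|<\varepsilon$;
- $r_i(\tau)\ge\sqrt a/2$ for $i\in S$.

Let $t_0=\lfloor\tau/\eta\rfloor+1$. If the hypotheses of Lemma 2 failed along some sequence $\eta\to0$, we could pass to a convergent subsequence. Along it $(\theta_{t_0},r_{t_0})\to(\theta(\tau),r(\tau))$ and $m_{t_0-1,S}\to g_S^\circ(\tau)$. For $j\in Z$ we have $\limsup|m_{t_0-1,j}|\le2\lambda$ and $\theta_{t_0,j}\to0$, while $h_{t_0,j}$ has a positive limit. So all the hypotheses eventually hold, a contradiction.

### Setting (A)

Here $a\to\infty$ and $h_{1,i}=1+O(1/a)$. Set

$$e_t=\theta_t-\theta^*,\quad E_t=f(\theta_t)-f(\theta^*),\quad J_t=g_t^\top e_t,\quad w_t=\nabla\ell(\theta_t)-\nabla\ell(\theta^*),\quad d_t=g_t-w_t.$$

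For every $i$ we have $d_{t,i}e_{t,i}\ge0$ and $|d_{t,i}|\le2\lambda$. For $i\in S$, $d_{t,i}\ne0$ implies $|e_{t,i}|\ge|\theta_i^*|$, so $d_{t,i}^2\le Cd_{t,i}e_{t,i}$. For $j\in Z$ we have $|d_{t,j}|\ge2\delta$. Adding two copies of (B.1) gives $\|w_t\|^2\le Lw_t^\top e_t$. Together with convexity, these facts give

$$E_t\le J_t,\qquad\|w_t\|^2\le LJ_t,\qquad\|g_{t,S}\|^2\le CJ_t,\qquad g_{t,j}^2\ge2\delta^2-LJ_t\quad(j\in Z).\tag{C.5}$$

From now on $H_t$ is the full diagonal matrix $\operatorname{diag}(h_t)$, and $\theta_0=\theta_1$. Adapting [17], define

$$z_t=e_t+\frac\beta\alpha(\theta_t-\theta_{t-1}),\qquad D_t=\frac1\eta z_t^\top H_t^{-1}z_t+\frac{2\beta}\alpha E_{t-1}.$$

Let $\tau\ge1$ and $T=\lfloor\tau a\rfloor$. We claim that there is $M=M(\tau)\ge1$ such that $D_t\le M$ for all $t\le T$ and all large $a$. **In what follows, constants $C$ do not depend on $\tau$, $M$ or $a$, and $a$ is large in terms of $\tau$ and $M$.** Assume inductively that $D_k\le M$ for $k\le t$, where $t\le T$.

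*Step 1: a descent inequality.* Since $e_k=\alpha z_k+\beta e_{k-1}$, the vectors $z_k,e_k,g_k,m_k$ have norm at most $C\sqrt M$ for $k\le t$, and $E_k\le CM$. Hence

$$\tfrac12\le\rho_k\le\tfrac1\alpha,\qquad|\rho_k-1|\le C(\beta^k+M/a),\qquad1\le\frac{h_{k,i}}{h_{k+1,i}}\le1+\frac{CM}a\le2.$$

For $2\le k\le t$, (C.1) gives

$$z_{k+1}-z_k=-\frac\eta\alpha\big(\rho_kH_{k+1}m_k-\beta\rho_{k-1}H_km_{k-1}\big)=-\eta H_k(g_k+\xi_k),$$

where now $\|\xi_k\|\le C\sqrt M(\beta^{k-1}+M/a)$. By convexity,

$$g_k^\top z_k\ge J_k+\frac\beta\alpha(E_k-E_{k-1}).$$

Expand $z_{k+1}^\top H_k^{-1}z_{k+1}$, and then replace $H_k^{-1}$ by $H_{k+1}^{-1}$ at a cost of at most $CM^2/a$. The result is

$$D_{k+1}\le D_k-2J_k+\eta g_k^\top H_kg_k+CM(\beta^{k-1}+M/a).\tag{C.6}$$

*Step 2: the energies.* Telescoping the second identity in (C.1) gives $\eta\sum_{k\le t}m_k^\top H_{k+1}m_k\le Ca$. By (A.1) and $H_k\preceq2H_{k+1}$, also $\eta\sum_{k\le t}g_k^\top H_kg_k\le Ca$. Summing (C.6), we find

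$$\sum_{k\le t}J_k\le Ca+C(M+\tau M^2)\le Ca.\tag{C.7}$$

Since $m_0=0$, (A.1) and Jensen's inequality give

$$q^2\sum_{k\le t}g_{k,i}^2\le\sum_{k\le t}m_{k,i}^2\le\sum_{k\le t}g_{k,i}^2.$$

By (C.1), $\log(h_{1,i}/h_{t+1,i})$ therefore lies between two positive constant multiples of $a^{-1}\sum_{k\le t}g_{k,i}^2$. Now (C.5), (C.7) and the bound $g_{k,j}^2\le8\lambda^2+2LJ_k$ yield

$$h_{t+1,i}\ge\frac1C\quad(i\in S),\qquad e^{-C\tau}\le h_{t+1,j}\le Ce^{-t/(Ca)}\quad(j\in Z).\tag{C.8}$$

*Step 3: closing the induction.* Recall that $\eta L<2$, $h_{k,i}\le1+O(1/a)$, and $d_k$ is bounded. By (C.5) and Young's inequality, there is a constant $\kappa>0$ with $\eta g_k^\top H_kg_k\le(2-\kappa)J_k+C$. So (C.6) gives

$$D_{k+1}\le D_k-\kappa J_k+C_1+CM\beta^{k-1}$$

for a constant $C_1$.

If $J_k$ and $J_{k-1}$ are both at most $2C_1/\kappa$, then $\theta_k$ and $\theta_{k-1}$ lie in a fixed sublevel set, and $D_k\le Ce^{C\tau}$ by (C.8). Otherwise, the term $-\kappa(J_{k-1}+J_k)$ absorbs $2C_1$ over two steps. In either case, for $3\le k\le t$,

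$$D_{k+1}\le\max\{D_{k-1},Ce^{C\tau}\}+C_2M\beta^{k-2}$$

for a constant $C_2$.

Fix $t_*\ge3$ with $C_2\sum_{k\ge t_*}\beta^{k-2}\le1/2$. As $a\to\infty$, the first $t_*$ iterates stay bounded and their normalized energies tend to $1$. So $D_k\le C$ for $k\le t_*$. For $t\ge t_*$, iterating the last inequality gives

$$D_{t+1}\le Ce^{C\tau}+M/2.$$

The choice $M=2Ce^{C\tau}$ closes the induction. Thus (C.7) and (C.8) hold for all $t\le T$, and these iterates are bounded uniformly in $a$.

*Step 4: applying Lemma 2.* Let $\bar w_t=\beta\bar w_{t-1}+\alpha w_t$ with $\bar w_0=0$. Then $|m_{t,j}|\le2\lambda+\|\bar w_t\|$. By Jensen's inequality, (C.5) and (C.7),

$$\sum_{t\le T}\big(E_t+\|m_{t-1,S}\|^2+\|\bar w_{t-1}\|^2\big)\le Ca.$$

So the summand is at most $C/\tau$ at some $t_0\in(T/2,T]$. At that step, (C.8) gives $h_{t_0,j}\le Ce^{-\tau/C}$ for $j\in Z$.

In Lemma 2, take $a_0=1$, take $\underline h=1/C$ from (C.8), and choose $\bar h>1$ with $\vartheta:=\eta\bar hL/2<1$. The resulting $\varepsilon$ does not depend on $\tau$.

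First fix $\tau$ so large that $\|e_{t_0}\|\le\varepsilon$, condition (b) holds, and the first two conditions in (c) hold. Then take $a$ so large that

$$\beta^{t_0}\le\varepsilon,\qquad\eta\le\varepsilon a,\qquad ah_{t_0,j}\ge ae^{-C\tau}\ge1\quad(j\in Z).$$

All hypotheses of Lemma 2 now hold, and $\eta t_0/a\le\eta\tau$. This completes the proof of Theorem 3. ∎

## References

[1] H. Liu and X. Tian, *SGEM: stochastic gradient with energy and momentum*, arXiv:2208.02208.

[2] H. Liu and X. Tian, *AEGD: adaptive gradient descent with energy*, arXiv:2010.05109.

[3] H. Liu and X. Tian, *An adaptive gradient method with energy and momentum*, Ann. Appl. Math. 38 (2022), 183–222.

[4] H. Liu and X. Tian, *Dynamic behavior for a gradient algorithm with energy and momentum*, arXiv:2203.12199.

[5] L. Feng and H. Liu, *A generalized energy-based adaptive gradient method for optimization*, arXiv:2512.13537.

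[6] R. Tibshirani, *Regression shrinkage and selection via the lasso*, J. Roy. Statist. Soc. Ser. B 58 (1996), 267–288.

[7] E. T. Hale, W. Yin and Y. Zhang, *Fixed-point continuation for ℓ₁-minimization: methodology and convergence*, SIAM J. Optim. 19 (2008), 1107–1130.

[8] A. Scagliotti and P. Colli Franzone, *A subgradient method with constant step-size for ℓ₁-composite optimization*, arXiv:2302.12105.

[9] J.-L. Goffin, *On convergence rates of subgradient optimization methods*, Math. Programming 13 (1977), 329–347.

[10] D. Davis, D. Drusvyatskiy, K. J. MacPhee and C. Paquette, *Subgradient methods for sharp weakly convex functions*, arXiv:1803.02461.

[11] P. R. Johnstone and P. Moulin, *Faster subgradient methods for functions with Hölderian growth*, arXiv:1704.00196.

[12] D. Davis and L. Jiang, *A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth*, arXiv:2205.00064.

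[13] X. Y. Han and A. S. Lewis, *Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization*, SIAM J. Optim. 33 (2023).

[14] H. Kesten, *Accelerated stochastic approximation*, Ann. Math. Statist. 29 (1958), 41–59.

[15] M. Riedmiller and H. Braun, *A direct adaptive method for faster backpropagation learning: the RPROP algorithm*, IEEE International Conference on Neural Networks, 1993.

[16] S. K. Zavriev and F. V. Kostyuk, *Heavy-ball method in nonconvex optimization problems*, Comput. Math. Model. 4 (1993), 336–341.

[17] E. Ghadimi, H. R. Feyzmahdavian and M. Johansson, *Global convergence of the heavy-ball method for convex optimization*, European Control Conference, 2015.

[18] J. Duchi, E. Hazan and Y. Singer, *Adaptive subgradient methods for online learning and stochastic optimization*, J. Mach. Learn. Res. 12 (2011), 2121–2159.

[19] D. P. Kingma and J. Ba, *Adam: a method for stochastic optimization*, ICLR, 2015.

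[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
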